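# The Gain Required for Universal Approximation in Nonlinear Resistive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a resistive network changes by at most the sum of the changes in its source voltages. This no-gain property is the reason why universal resistive networks contain amplifiers. We determine how much gain the amplifiers must supply. Each of $q$ inputs drives one floating voltage source with gain at most $A$, and the rest of the circuit is an arbitrary network of monotone two-terminal elements. For every norm invariant under sign changes of the coordinates, we prove that these circuits approximate all 1-Lipschitz functions if and only if $A\ge\|(1,\dots,1)\|$. For the $\ell_1$ norm, where the no-gain property would allow $A=1$, the required gain is exactly $q$. The proof reduces the question to an inequality for Jacobian determinants, which we settle using differentiability in null sets. We also show that a ReLU network with $O(\log q)$ units can already require gain $\Omega(q/\log^{7/2}q)$.

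## 1. Introduction

Resistive networks compute by settling to a steady state, and they can be trained with local rules (Kendall et al., 2020; Dillavou et al., 2022). This makes them candidates for low-energy machine learning hardware. Scellier and Mishra (2023) proved that networks of voltage sources, resistors, diodes and voltage-controlled voltage sources (VCVSs) approximate every continuous function. They introduce the VCVSs because of the classical *no-gain property* (Talbot, 1955; Wolaver, 1970): without amplification, no branch voltage exceeds the sum of the source voltages. Their construction allows arbitrarily large gains, which they list among its practical limitations.

Later work has examined this need for amplification. Stuhlmüller and Dijkstra (2026) illustrate it in simulations. Closest to our work, van Waarde, Scellier and Nguyen (2026) study amplifier-free networks whose inputs and outputs are node potentials. They show that these networks approximate exactly the monotone, shift-equivariant functions. In their model, as in the deep resistive networks of Scellier and Mishra, all inputs are referred to a common ground. The maximum principle then limits the change of the output in terms of the *largest* change of an input.

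The no-gain property involves a *sum* because sources need not share a ground. Floating sources can be placed in series, and diodes can change the series connection as the input varies. For example, $q$ bridge rectifiers in series produce $|x_1|+\dots+|x_q|$ without an amplifier, whereas grounded inputs would need a gain of order $q$. It is therefore natural to ask whether the no-gain property has a converse. Can an amplifier-free network approximate every function with $|f(x)-f(x')|\le\sum_i|x_i-x_i'|$? If not, what gain is needed?

In this paper, we show that the answer is exactly $q$. For Euclidean Lipschitz functions it is $\sqrt q$, and in general it is the norm of the all-ones vector (Theorem 1). The upper bound is attained by grounding the midpoint of every source. It is a variation on known min-max constructions (Stern, 1956; van Waarde et al., 2026). Our contribution is the matching lower bound: for a generic Lipschitz function, reconnecting the sources saves no gain at all, whatever the size of the network and whatever its monotone devices. By a separate argument, we show that nearly the same gain is needed for a very simple function, the maximum of $O(\log q)$ random linear forms (Theorem 4).

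Both lower bounds concern circuits with one source per input and no other amplifiers. Some such restriction is necessary, since $n$ copies of an input in series multiply its gain by $n$.

## 2. Nonlinear Resistive Networks With Bounded Gain

A network has finitely many nodes, two of which are output nodes. Its branches are of two kinds.

- There are $q$ *input sources*. Source $i$ joins two terminals $i^+$ and $i^-$ and imposes the voltage $A_ix_i$ between them. Terminals of different sources may coincide. The network has *gain at most $A$* if $0\le A_i\le A$ for all $i$.
- Every other branch has a monotone current-voltage characteristic. It is described by a convex, lower semicontinuous *co-content* $\Phi:\mathbb R\to(-\infty,\infty]$ (Millar, 1951). This covers linear resistors, ideal and Shockley diodes, and constant sources.

A *steady state* is a vector of node potentials that respects the input sources and minimizes the total co-content, with a finite minimum. Whenever Kirchhoff's laws and the branch equations have a solution, their solutions are exactly these minimizers.

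Let $C=[-1,1]^q$. A network *implements* $F:C\to\mathbb R$ if every $x\in C$ has a steady state and all steady states for $x$ have output voltage $F(x)$. For $A>0$, let $\mathcal F_A$ be the set of uniform limits of functions implemented with gain at most $A$. Rescaling the co-contents shows that $\mathcal F_A=A\mathcal F_1$. The gain may therefore equally be supplied by a single VCVS at the output.

We write $\mathbf 1=(1,\dots,1)$. A norm is *absolute* if it is invariant under sign changes of the coordinates.

**Theorem 1 (The gain required for universal approximation).** *Let $\|\cdot\|$ be an absolute norm on $\mathbb R^q$. Let $\mathcal L$ be the set of functions $f:C\to\mathbb R$ with $|f(x)-f(x')|\le\|x-x'\|$, equipped with the uniform distance.*

*(a) If $A\ge\|\mathbf 1\|$, then $\mathcal L\subset\mathcal F_A$. Linear resistors, ideal diodes and constant voltage sources suffice.*

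*(b) If $A<\|\mathbf 1\|$, then $\mathcal F_A\cap\mathcal L$ is nowhere dense in $\mathcal L$.*

By Baire's theorem, the least sufficient gain is exactly $\|\mathbf 1\|$ for a residual set of $f\in\mathcal L$. Particular functions can be much cheaper. Applying (a) with $q=1$ and connecting outputs in series shows that $\sum_if_i(x_i)\in\mathcal F_1$ whenever each $f_i$ is 1-Lipschitz.

## 3. A Lower Bound Through a Jacobian Inequality

The proof of (b) has three steps. We first isolate a property of the terminal potentials that survives passage to limits (Section 3.1). We then show that universality forces a family of Jacobian inequalities to be solvable (Section 3.2). Finally, we decide when they are solvable (Section 3.3). The proofs are in Appendix A.

### 3.1. Passive Maps

Let $T$ be the set of the $2q$ terminal labels $i^\pm$. Consider a map $m:X\to\mathbb R^q$ with $X\subset\mathbb R^q$ and $\sum_im_i=0$. We regard $m_i$ as the potential of the midpoint of source $i$, and define $p(x)\in\mathbb R^T$ by
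$$p_{i^\pm}(x)=m_i(x)\pm x_i/2 .$$

A *separation* consists of a partition of the sources into $n\ge2$ nonempty groups $G_1,\dots,G_n$, points $x^1,\dots,x^n\in X$, and reals $b_1,\dots,b_n$, such that
$$p_a(x^k)+b_k>p_a(x^l)+b_l\qquad\text{for every terminal $a$ of $G_k$ and every } l\ne k .$$
We call $m$ *passive* if it has no separation. A function $g:X\to\mathbb R$ is a *tap* of $m$ if
$$g(x)-g(x')\le\max_{a\in T}\big(p_a(x)-p_a(x')\big)\qquad\text{for all }x,x'\in X .$$
Both properties are preserved by adding constants, by the rescalings $m(x)\mapsto m(x_0+tx)/t$ with $t>0$, and by pointwise limits.

**Lemma 1 (A maximum principle for several states).** *If $f\in\mathcal F_A$, there is a passive map on $C$ with two taps $g,h$ such that $g-h=f/A$.*

The case $n=2$ of passivity gives the *no-gap property*. For any $x,x'$, the $q$ closed intervals with centers $m_i(x)-m_i(x')$ and lengths $|x_i-x_i'|$ have a connected union. Writing $\operatorname{osc}=\max-\min$, we obtain
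$$|f(x)-f(x')|/A\;\le\;\operatorname{osc}\big(p(x)-p(x')\big)\;\le\;\|x-x'\|_1 .\tag{1}$$
This is the no-gain property. Since $p$ has mean zero, each $m_i$ and each tap is 1-Lipschitz for $\|\cdot\|_1$.

### 3.2. From Universality to a Jacobian Inequality

Let $\mathcal S$ be the set of $q\times q$ diagonal matrices with diagonal entries $\pm1$. A *sign pattern* is a measurable map with values in $\mathcal S$. We write $\nabla m$ for the Jacobian matrix.

**Lemma 2 (A determinant test for taps).** *Let $m$ be passive and let $g$ be a tap. At an interior point where both are differentiable,*
$$\det\big(I+2(\nabla m-\mathbf 1\nabla g^{\top})\,\sigma\big)\ge0\qquad\text{for all }\sigma\in\mathcal S .$$

The test resembles the determinant criteria for regularity of interval matrices (Rohn, 1989). We apply it to sawtooth functions of vanishing amplitude whose direction varies from place to place. These functions converge to zero, but the constraints they impose on the terminals remain in the limit.

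**Lemma 3 (Universality implies solvability).** *Suppose that $\mathcal L\subset\mathcal F_A$. There is a matrix $B$ with $\det B=1-\|\mathbf 1\|/A$ such that, for every sign pattern $\sigma$ on $\mathbb R^q$, the inequality*
$$\det\big(B+\nabla u(x)\,\sigma(x)\big)\ge0\quad\text{for almost every }x\tag{2}$$
*has a Lipschitz solution $u:\mathbb R^q\to\mathbb R^q$.*

### 3.3. Solvability of the Inequality

If $\det B\ge0$, then $u=0$ solves (2). For the converse we use the following result.

**Theorem 2 (Preiss and Speight, 2015, Theorem 1.1).** *For $q\ge2$, there is a Lebesgue null set $\mathcal N\subset\mathbb R^q$ that contains a point of differentiability of every Lipschitz map $\mathbb R^q\to\mathbb R^{q-1}$.*

**Theorem 3 (An unsolvable Jacobian inequality).** *If $q\ge2$ and $\det B<0$, there is a sign pattern on $\mathbb R^q$ for which (2) has no Lipschitz solution.*

We choose a sign pattern that contains approximate copies of all patterns around every point of $\mathcal N$. Theorem 2 lets us make $q-1$ components of $u$ linear. The determinant is affine in the gradient of the remaining component, and integration around a closed polygon gives a contradiction. Multiscale patterns also obstruct the prescribed Jacobian *equation* (Burago and Kleiner, 1998; McMullen, 1998; Takáč, 2025), although we do not use those results.

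For $q\ge2$, Lemma 3 and Theorem 3 show that $\mathcal L\subset\mathcal F_A$ implies $A\ge\|\mathbf 1\|$.

## 4. A Small ReLU Network That Needs a Large Gain

The functions behind Theorem 1(b) oscillate on very fine scales. The next theorem shows that, up to logarithms, such oscillation is unnecessary.

**Theorem 4 (Maximum of a few linear forms).** *Let $q\ge2$ and $K=\lceil\log_2q\rceil$. Let $W$ be a $K\times q$ matrix with independent entries, uniform in $[-1,1]$, and put $f(x)=\|Wx\|_\infty$. With probability at least $1-(4/5)^{K^2}$,*
$$f\in\mathcal F_A\quad\Longrightarrow\quad A\ge\frac{\lfloor q/(18K)\rfloor}{40000\,K^{5/2}} .$$

This function is convex and 1-Lipschitz for $\|\cdot\|_1$, so gain $q$ suffices for it. It is the maximum of $2K$ linear forms, each of which belongs to $\mathcal F_1$. A ReLU network with $O(\log q)$ units computes it.

The proof replaces the nonlinear circuit by a linear, possibly nonreciprocal, circuit with $K$ outputs. A *circulation* is a function $\kappa:T\times T\to[0,\infty)$ with $\sum_{a'}\kappa(a,a')=\sum_{a'}\kappa(a',a)$ for every $a$. It is *connected* if the directed graph it induces on the sources is connected, and hence strongly connected. In that case, for each $\Delta\in\mathbb R^q$, the equations
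$$\pi_{i^+}-\pi_{i^-}=\Delta_i,\qquad\sum_{a\in\{i^+,i^-\}}\sum_{a'}\kappa(a,a')(\pi_{a'}-\pi_a)=0\qquad(1\le i\le q)\tag{3}$$
have a unique solution $\pi=J\Delta$ of mean zero. Indeed, the second group of equations sums to zero identically. As a system for the midpoints, it is given by a graph Laplacian whose kernel is the constants and whose range is the vectors of sum zero. We call $J$ the *response* of $\kappa$.

**Lemma 4 (Linear extension).** *If a passive map is linear on a subspace $V\subset\mathbb R^q$, there are responses of connected circulations converging to a linear map $J$ with $Jv=p(v)$ for all $v\in V$.*

**Lemma 5 (A bound for linear networks).** *Let $J$ be the response of a connected circulation, and let $q\le2^K$. Let $z:T\to\mathbb R^K$ have sum zero, and put*
$$Z=\sum_a\|z(a)\|_1,\qquad\lambda_i=\sum_a(Je_i)_a\,z(a)\in\mathbb R^K .$$
*Let $\Gamma$ be a set of sources and let $\delta>0$. Suppose that any $2K$ of the vectors $\lambda_i$, $i\in\Gamma$, include $K$ whose determinant has absolute value at least $\delta^K$. Then*
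$$Z\ge\frac{\delta}{704}\left\lfloor\frac{|\Gamma|}{9K}\right\rfloor .$$

The proof of Lemma 5 tests a force balance against an optimal transport map, an idea used in the continuum by Serre (2018). Appendix B proves both lemmas and Theorem 4.

## 5. Discussion

The no-gain property understates the gain needed for universal approximation by exactly a factor $q$. In particular, it has no converse even for two inputs. Among absolute norms, the maximum norm is the largest one whose 1-Lipschitz functions can all be approximated without amplification. The lower bounds use only monotonicity of the devices, so they cannot be avoided with better diodes or a wider range of conductances.

Several questions remain open. We do not characterize the individual functions in $\mathcal F_A$, nor the threshold for norms that are not absolute. Our compactness arguments show that insufficient gain leaves a positive approximation error, but do not quantify it. The constant in Theorem 4 makes that result asymptotic. Finally, we do not know how much can be saved by dividing a fixed total gain among many floating copies of each input.

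## A. Proofs for Sections 2 and 3

We prove Lemmas 1–3, then Theorem 3, and finally Theorem 1.

### A.1. Proof of Lemma 1

Suppose first that a network implements $f$. For each $x$, choose a steady state $\pi(x)$ that minimizes $Q(\pi)=\sum_{a,a'}(\pi_a-\pi_{a'})^2$ among steady states, the sum being over all pairs of nodes. This is possible because the steady states form a closed set and $Q$ is coercive modulo constants. Normalize $\pi(x)$ so that the midpoints of the sources sum to zero.

*Claim.* Let $\pi^k=\pi(x^k)+b_k$ for $1\le k\le n$, where $n\ge2$. There is no partition of the nodes into nonempty sets $U_1,\dots,U_n$, with both terminals of each source in one set, such that $\pi^k>\pi^l$ on $U_k$ for all $l\neq k$.

Given such a partition, lower $\pi^k$ by a small $t>0$ on $U_k$, for every $k$. The source voltages do not change. Take $a\in U_k$ and $a'\in U_l$ with $k\ne l$, and let $d^j=\pi^j_a-\pi^j_{a'}$. Then $d^k>d^l$. These two differences become $d^k-t$ and $d^l+t$, and the others are unchanged. For small $t$, convexity gives
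$$\Phi(d^k-t)+\Phi(d^l+t)\le\Phi(d^k)+\Phi(d^l),$$
with strict inequality for $\Phi(d)=d^2$. The sum of the $n$ total co-contents does not increase, so all $n$ perturbed states are still steady states. The sum of their values of $Q$ decreases. This contradiction proves the claim.

Let $Am_i(x)$ be the midpoint potential of source $i$. The potentials $\pi_{i^\pm}/A$ are convex combinations of $p_{i^+}$ and $p_{i^-}$, with coefficients independent of $x$. A separation of $m$ would therefore give states $\pi^k$ such that $\pi^k$ is strictly largest at the terminals of $G_k$. Perturb the $b_k$ to remove ties at the other nodes, and assign each node to the state that is largest there. This contradicts the claim, so $m$ is passive.

Similarly, suppose that $\pi_a(x)-\pi_a(x')$ exceeded the corresponding difference at every terminal. Cutting the nodes at a generic intermediate level would contradict the claim with $n=2$. Hence $\pi_a/A$ is a tap for every node $a$. The two output nodes provide $g$ and $h$.

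For general $f\in\mathcal F_A$, take $m_n,g_n,h_n$ for an approximating sequence. Subtract $m_n(0)$ from $m_n$, and subtract $g_n(0)$ from both taps. These functions are uniformly Lipschitz, so a subsequence converges by the Arzelà–Ascoli theorem. The limit has the required properties. ∎

### A.2. Proof of Lemma 2

Let $x$ be the point and put $M=2(\nabla m-\mathbf 1\nabla g^\top)$. Fix $v\in\mathbb R^q$, compare $x+tv$ with $x$, divide by $t$, and let $t\downarrow0$. By the no-gap property, the intervals with centers $(\nabla m\,v)_i$ and lengths $|v_i|$ have a connected union. The tap inequality, used in both directions, shows that this union contains $\langle\nabla g,v\rangle$. Thus
$$\bigcup_i\big[(Mv)_i-|v_i|,\ (Mv)_i+|v_i|\big]\tag{4}$$
is an interval containing $0$.

Suppose that $\det(I+M\sigma)=\det(I+\sigma M)<0$. Then $I+t\sigma M$ is singular for some $t\in(0,1)$. A nonzero vector $v$ in its kernel satisfies $|v_i|=t|(Mv)_i|$ for every $i$. Each interval in (4) therefore either misses $0$ or equals $\{0\}$, and at least one has positive length. Their union cannot be an interval containing $0$. ∎

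### A.3. Proof of Lemma 3

We use the weak continuity of Jacobians (see Ball, 1977). If maps $u_n$ on a cube have a common Lipschitz constant and converge uniformly to $u$, then $\det\nabla u_n\to\det\nabla u$ weakly-$*$ in $L^\infty$. It has the following consequence.

*Closure principle.* Fix a sign pattern $\sigma$ on a cube. Suppose that maps $u_n$ with a common Lipschitz constant satisfy the inequality in (2) outside sets whose measures tend to zero. After subtracting constants, a subsequence converges uniformly to a solution of (2).

To see this, take a convergent subsequence. For each fixed $\sigma_0\in\mathcal S$, the functions
$$\det(B+\nabla u_n\sigma_0)=\det\sigma_0\cdot\det\nabla(B\sigma_0x+u_n)$$
are uniformly bounded and converge weakly-$*$. Integrating over measurable subsets of $\{\sigma=\sigma_0\}$ shows that the limit is nonnegative almost everywhere on that set.

Now choose $\xi$ such that $A\xi$ has dual norm one and $\langle A\xi,\mathbf 1\rangle=\|\mathbf 1\|$. Since the norm is absolute, $A\sigma\xi$ has dual norm one for every $\sigma\in\mathcal S$. Put $B=I-\mathbf 1\xi^\top$, so that $\det B=1-\|\mathbf 1\|/A$.

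Consider first a sign pattern on $C$ that takes a constant value $\sigma_R$ on each cube $R$ of a finite grid. For $x\in R$, define
$$f_\varepsilon(x)=\min\Big\{\operatorname{dist}\big(\langle A\sigma_R\xi,x\rangle,\ \varepsilon\mathbb Z\big),\ \operatorname{dist}_{\|\cdot\|}(x,\partial R)\Big\}.$$
This function is 1-Lipschitz on each cube and vanishes on their boundaries, so $f_\varepsilon\in\mathcal L$. Outside a set of measure $O(\varepsilon)$, its gradient is $\pm A\sigma(x)\xi$.

Take $m,g,h$ from Lemma 1 for $f_\varepsilon$, and put $u_\varepsilon=2m-(g+h)\mathbf 1$. The components of $u_\varepsilon$ are 4-Lipschitz for $\|\cdot\|_1$. At almost every point outside the exceptional set, one of $\nabla g,\nabla h$ equals
$$y=\tfrac12(\nabla g+\nabla h+\sigma\xi).$$
Lemma 2, applied to that tap, gives
$$0\le\det\big(I+2(\nabla m-\mathbf 1y^\top)\sigma\big)=\det\big(B+\nabla u_\varepsilon\,\sigma\big).$$
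As $\varepsilon\to0$, the closure principle yields a solution on $C$.

Every sign pattern on $C$ agrees with a grid pattern outside a set of arbitrarily small measure. A second use of the principle therefore covers all sign patterns on $C$. The rescaling $u(x)\mapsto\rho u(x/\rho)$ gives the same result on $\rho C$, with the same Lipschitz bound. Letting $\rho\to\infty$ along a diagonal subsequence gives a solution on $\mathbb R^q$. ∎

### A.4. Proof of Theorem 3

**The sign pattern.** All dyadic cubes are taken half-open. List the sign patterns on $[0,1)^q$ that are constant on the dyadic cubes of some generation as $\tau_1,\tau_2,\dots$, each appearing infinitely often.

Let $\mathcal R_1$ be the family of unit lattice cubes. For each $R\in\mathcal R_k$, cover the null set $\mathcal N\cap R$ by disjoint dyadic subcubes of $R$ with total measure at most $2^{-k}|R|$. These subcubes form $\mathcal R_{k+1}$. On the rest of $R$, let $\sigma$ be the rescaled copy of $\tau_k$. This defines $\sigma$ almost everywhere.

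**Making $q-1$ components linear.** Suppose that $u$ solves (2), with Euclidean Lipschitz constant $L$. By Theorem 2, the map $(u_1,\dots,u_{q-1})$ has a derivative $M$ at some $x_0\in\mathcal N$. Let $c_k+\rho_k[0,1)^q$ be the cube of $\mathcal R_k$ containing $x_0$, and note that $\rho_k\to0$. The maps
$$u^k(x)=\big(u(c_k+\rho_kx)-u(c_k)\big)/\rho_k$$
satisfy the inequality for $\tau_k$ outside a set of measure at most $2^{-k}$. Their first $q-1$ components converge uniformly to $Mx$.

Apply the closure principle along the indices at which a given dyadic pattern appears, and then approximate general patterns by dyadic ones. We conclude that **every sign pattern on the unit cube has a solution of the form $(Mx,w(x))$ with $w$ an $L$-Lipschitz function.** The matrix $M$ does not depend on the pattern.

**The last component.** For $\sigma\in\mathcal S$ and $y\in\mathbb R^q$, write
$$\det\left(B+\begin{pmatrix}M\\ y^\top\end{pmatrix}\sigma\right)=\alpha_\sigma-\langle X_\sigma,y\rangle .$$
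The determinant is multilinear in its columns, so its average over $\sigma\in\mathcal S$ is $\det B$ for every $y$. Hence
$$\sum_\sigma X_\sigma=0,\qquad\sum_\sigma\alpha_\sigma<0 .$$
If $X_\sigma=0$, solvability for the constant pattern $\sigma$ gives $\alpha_\sigma\ge0$. Both relations therefore remain true when we discard those $\sigma$.

For a small fixed $t>0$, the remaining vectors $tX_\sigma$ are the sides of a closed polygon in the open unit cube. Since $q\ge2$, we can translate each side by at most $\eta$, with $\eta>0$ as small as we wish, so that the sides lie on distinct lines. For small $\varepsilon>0$, choose a sign pattern equal to $\sigma$ at every point that is within distance $\varepsilon$ of the translated side $\sigma$ and of no other translated side. Let $(Mx,w)$ be a solution for this pattern.

Shift the translated side $\sigma$ by a vector of length less than $\varepsilon$. By Fubini's theorem, for almost every such shift, $\langle X_\sigma,\nabla w\rangle\le\alpha_\sigma$ holds along the shifted segment outside a set of length $O(\varepsilon)$. The implied constant depends on the translated sides, but not on $\varepsilon$. The increment of $w$ along the original side is therefore at most $t\alpha_\sigma+2L\eta+O(\varepsilon)$. Summing around the polygon gives
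$$0\le t\sum_\sigma\alpha_\sigma+2^{q+1}L\eta+O(\varepsilon).$$
Choosing first $\eta$ and then $\varepsilon$ small gives a contradiction. ∎

### A.5. Proof of Theorem 1

**Part (a).** An absolute norm satisfies $\|x\|\le\|\mathbf 1\|\,\|x\|_\infty$, so $f\in\mathcal L$ is $A$-Lipschitz for $\|\cdot\|_\infty$. For a finite set $\Lambda\subset C$, a point $z\in\Lambda$ and $s=\pm1$, put
$$\ell_{s,z}(x)=\tfrac12\big(sf(z)+A\|x-z\|_\infty\big).$$
As $\Lambda$ becomes dense, $\min_z\ell_{s,z}$ converges uniformly to $sf/2$. Fix $R>2+\max|\ell_{s,z}|$.

Set all gains to $A$, and join every terminal to a ground node by a unit resistor. Introduce output nodes $o_s$ and nodes $n_{s,z}$. Using ideal diodes, in series with constant sources where needed, impose
$$\pi(n_{s,z})\ge\pi(i^\pm)\mp\tfrac12Az_i+\tfrac12sf(z)\quad\text{for all }i,\pm,\qquad\pi(o_s)\le\pi(n_{s,z}).$$
Join each $n_{s,z}$ to potential $-R$ by a conductance $\gamma$, and each $o_s$ to potential $R$ by a conductance $\gamma^2$. This scaling follows Scellier and Mishra (2023). With ground at zero and source midpoints $\mu_i$, twice the co-content is, up to a term depending only on $x$,
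$$2\sum_i\mu_i^2+\gamma\sum_{s,z}\big(\pi(n_{s,z})+R\big)^2+\gamma^2\sum_s\big(\pi(o_s)-R\big)^2 .$$

There is a unique constrained minimizer. Comparison with a feasible state having $\mu=0$ gives $\mu=O(\sqrt\gamma)$, uniformly on $C$. The lower bound imposed on $\pi(n_{s,z})$ is thus $\ell_{s,z}(x)+O(\sqrt\gamma)$, which lies in $[-R+1,R-1]$ for small $\gamma$. Moreover, $\pi(o_s)=\min\{R,\min_z\pi(n_{s,z})\}$.

If $\pi(n_{s,z})$ exceeded its lower bound, we could lower it together with $\pi(o_s)$. The displayed expression would change at a rate at most $-2\gamma+4R\gamma^2$, which is negative for small $\gamma$. So every $\pi(n_{s,z})$ equals its lower bound, and $\pi(o_s)=\min_z\ell_{s,z}+O(\sqrt\gamma)$. The output $\pi(o_1)-\pi(o_{-1})$ approximates $f$.

**Part (b).** There exists $f_0\in\mathcal L\setminus\mathcal F_A$. This follows from (1) if $q=1$, and from Lemma 3 and Theorem 3 if $q\ge2$. Extend $f_0$ to a 1-Lipschitz function on $\mathbb R^q$. Given $f\in\mathcal L$ and $\eta>0$, let
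$$\tilde f(x)=\max\Big\{f(x)-\eta,\ \min\big\{f(0)+\rho f_0(x/\rho),\ f(x)+\eta\big\}\Big\}.$$
Then $\tilde f\in\mathcal L$ is within $\eta$ of $f$. For small $\rho$, we have $f_0(x)=(\tilde f(\rho x)-f(0))/\rho$ on $C$.

This last operation preserves $\mathcal F_A$: replace each co-content $\Phi(v)$ by $\Phi(\rho v)$, and add a constant source at the output. Hence $\tilde f\notin\mathcal F_A$, and the closed set $\mathcal F_A\cap\mathcal L$ has empty interior in $\mathcal L$. ∎

## B. Proofs for Section 4

We identify a function on the sources with the function on $T$ that takes the same value at $i^+$ and $i^-$.

### B.1. Proof of Lemma 4

Take a partition of the sources into at least two groups. We claim that there is a nonzero circulation $\kappa$, supported on arcs between different groups, such that
$$\sum_{a\in G}\sum_{a'}\kappa(a,a')\big(p_{a'}(v)-p_a(v)\big)=0\qquad\text{for every group $G$ and every }v\in V.\tag{5}$$
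Gordan's theorem says that a homogeneous linear system has a nonzero nonnegative solution unless some linear combination of its equations has all coefficients positive. If the claim fails, there are therefore $\psi\in\mathbb R^T$ and $v_G\in V$ with
$$\psi_{a'}-\psi_a>p_{a'}(v_G)-p_a(v_G)\qquad(a\in G,\ a'\notin G).$$
Put $b_G=\max_{a\in G}(\psi_a-p_a(v_G))$. For $a'$ in a group $G'\ne G$, we get
$$p_{a'}(v_G)+b_G<\psi_{a'}\le p_{a'}(v_{G'})+b_{G'}.$$
This is a separation, which proves the claim.

Start from the partition $\Pi_0$ into single sources. Given $\Pi_k$, choose $\kappa_k$ by the claim, and obtain $\Pi_{k+1}$ by merging the groups that it joins. Stop when one group remains. The circulation $\kappa^\varepsilon=\sum_k\varepsilon^k\kappa_k$ is connected. Let $J^\varepsilon$ be its response. Let $H(i,l)$ be its total weight from source $i$ to source $l$, and put $(\mathsf Le)_i=\sum_lH(i,l)(e_l-e_i)$.

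Fix $v\in V$. The error $e=J^\varepsilon v-p(v)$ is a function on the sources. By (3) and (5),
$$\mathsf Le=\sum_{k\ge1}\varepsilon^kr_k,$$
where $r_k$ is independent of $\varepsilon$ and sums to zero on each group of $\Pi_k$. Thus $r_k$ is a fixed linear combination of vectors $\mathbf 1_{\{j\}}-\mathbf 1_{\{i\}}$ with $i,j$ in one group of $\Pi_k$.

If $\mathsf L\chi=\mathbf 1_{\{j\}}-\mathbf 1_{\{i\}}$, the maximum principle gives $\operatorname{osc}\chi=\chi_i-\chi_j$. Multiplying the equation by $\chi$ and using that $H$ is balanced gives
$$\chi_i-\chi_j=\tfrac12\sum_{l,l'}H(l,l')(\chi_l-\chi_{l'})^2\ge c\,\varepsilon^{k-1}(\chi_i-\chi_j)^2 .$$
Here $c>0$ is independent of $\varepsilon\le1$, because $i$ and $j$ are joined by a path of arcs of $\kappa_0,\dots,\kappa_{k-1}$. Hence $\operatorname{osc}\chi=O(\varepsilon^{1-k})$ and $\operatorname{osc}e=O(\varepsilon)$. Since $e$ has mean zero, $J^\varepsilon v\to p(v)$.

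It remains to show that responses are uniformly bounded, so that a subsequence of $J^\varepsilon$ converges on all of $\mathbb R^q$. Suppose that, in a solution $\pi$ of (3), a level $t$ strictly separates the sources into nonempty upper and lower sets. Put $\psi=\max(\pi,t)$. The circulation property gives $\sum_{a,a'}\kappa(a,a')(\psi_{a'}-\psi_a)=0$. By (3), the terms with $a$ in the upper set have a nonnegative sum. By strong connectivity, the other terms have a positive sum. So no such level exists, and $\operatorname{osc}(J^\varepsilon\Delta)\le\|\Delta\|_1$. ∎

### B.2. Proof of Lemma 5

Put $t=\lfloor|\Gamma|/(9K)\rfloor$. We may assume that $t\ge1$.

**The adjoint equations.** For a function $\varphi$ from the sources to $\mathbb R^K$, let
$$r(a)=z(a)+\sum_{a'}\kappa(a',a)(\varphi_{a'}-\varphi_a).$$
Since $z$ sums to zero, we can choose $\varphi$ so that $r(i^+)+r(i^-)=0$ for every $i$. For $\pi=J\Delta$, the circulation property and (3) give
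$$\sum_a\pi_a\big(r(a)-z(a)\big)=\sum_{a'}\varphi_{a'}\sum_a\kappa(a',a)(\pi_a-\pi_{a'})=0 .$$
Taking $\Delta=e_i$, we obtain
$$z(i^\pm)+\sum_{a'}\kappa(a',i^\pm)(\varphi_{a'}-\varphi_i)=\pm\lambda_i .\tag{6}$$

**Eliminating sources.** To remove a source $j$, let $\alpha(a)$ be the weight from an outside terminal $a$ into $j$, and let $\beta(a)$ be the weight from $j$ to $a$. Both sum to the same $d>0$. Replace $\kappa$ and $z$ on the remaining terminals by
$$\kappa(a',a)+\frac{\alpha(a')\beta(a)}d,\qquad z(a)+\frac{\beta(a)}d\big(z(j^+)+z(j^-)\big).$$
Add the two equations (6) at $j$, solve for $\varphi_j$, and substitute in the other equations. This shows that (6) still holds with the same $\varphi$ and $\lambda$. The new weights form a connected circulation, and $\sum_a\|z(a)\|_1$ does not increase.

For a set $U\subset\Gamma$ of size $2t$, eliminate the other sources in increasing order. For distinct $i,l\in U$, let $H(i,l)$ now denote the total weight from $l$ to $i$, and put $H(i,i)=0$. Define
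$$d_i=\sum_lH(i,l)=\sum_lH(l,i),\qquad P(i,l)=\frac{H(i,l)}{d_i},\qquad\omega_{ij}=\frac{H(j,i)}{d_i}.$$
The matrices $P$ and $\omega$ are stochastic, have zero diagonal, and depend only on $U$. The measure $d$ is stationary for $P$, so $P$ is a contraction on $\ell_1(d)$. Adding the two equations (6), and using $P^2-I=(I+P)(P-I)$, gives
$$\sum_{i\in U}d_i\|(P^n\varphi-\varphi)_i\|_1\le nZ\qquad(n=1,2).\tag{7}$$

**A convex test function.** Let $S\subset U$ have size $t$. There are reals $b_j$ and a partition of $[-1,1]^K$ into sets $E_j$ of equal volume, $j\in S$, such that on $E_j$ the index $j$ maximizes $\langle X,\varphi_j\rangle-b_j$. This is the existence of power diagrams with prescribed cell volumes (Aurenhammer et al., 1998). Coincident points $\varphi_j$ share a cell, which we divide among them. Each $E_j$ has volume $2^K/t\ge1$. We fix one such choice for each $S$, independently of $U$. Define
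$$\Psi(y)=\max_{X\in[-1,1]^K}\Big(\langle X,y\rangle-\max_{j\in S}\big(\langle X,\varphi_j\rangle-b_j\big)\Big).$$
This function is convex, its subgradients lie in $[-1,1]^K$, and $E_j\subset\partial\Psi(\varphi_j)$.

For $j\in S$, let $X_j$ be the centroid of $E_j$, and let $\nu_j(y)$ be the mean of $|\langle X-X_j,y\rangle|$ over $X\in E_j$. Then $\nu_j$ is a norm, and $\nu_j\le2\|\cdot\|_1$. For $j\in U\setminus S$, let $X_j$ be any subgradient at $\varphi_j$. The quantities
$$D_j(y)=\Psi(y)-\Psi(\varphi_j)-\langle X_j,y-\varphi_j\rangle$$
are nonnegative. For $j\in S$ and $X\in E_j$, we also have $D_j(y)\ge\langle X-X_j,y-\varphi_j\rangle$. Averaging the positive part gives $D_j(y)\ge\frac12\nu_j(y-\varphi_j)$.

By stationarity and (7),
$$\sum_{j,l\in U}d_jP^n(j,l)D_j(\varphi_l)=-\sum_{j\in U}d_j\langle X_j,(P^n\varphi-\varphi)_j\rangle\le nZ .$$
Using this for $n=1$ and $n=2$, the triangle inequality for $\nu_j$ yields
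$$\sum_{j\in S}\sum_{i,l\in U}d_jP(j,i)P(i,l)\,\nu_j(\varphi_l-\varphi_i)\le6Z .$$
Now $d_jP(j,i)P(i,l)=\omega_{ij}H(i,l)$, and (6) gives
$$\nu_j(\lambda_i)\le2\|z(i^+)\|_1+\sum_lH(i,l)\,\nu_j(\varphi_l-\varphi_i).$$
Consequently
$$\sum_{i\in U}\sum_{j\in S}\omega_{ij}\,\nu_j(\lambda_i)\le8Z .\tag{8}$$

**Few vectors have small norm.** Let $y_1,\dots,y_K$ be linearly independent. By Markov's inequality, at least half of $E_j$ satisfies
$$\sum_k\frac{|\langle X-X_j,y_k\rangle|}{\nu_j(y_k)}\le2K .$$
The set defined by this inequality has volume $\frac{(4K)^K}{K!}\prod_k\nu_j(y_k)\big/|\det(y_1,\dots,y_K)|$. Since $2(4K)^K/K!\le22^K$, it follows that
$$\prod_k\nu_j(y_k)\ge22^{-K}|\det(y_1,\dots,y_K)| .$$
Call a pair $(i,j)\in\Gamma\times S$ *bad* if $\nu_j(\lambda_i)<\delta/22$. By the hypothesis of the lemma, each $j\in S$ is the second entry of fewer than $2K$ bad pairs. The set of bad pairs depends only on $S$.

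**A random choice.** Choose disjoint sets $S,S'\subset\Gamma$ of size $t$ uniformly at random, and let $U=S\cup S'$. Conditioning on $U$ shows that
$$\mathbb E\sum_{i\in S',\,j\in S}\omega_{ij}=2t\cdot\frac{t^2}{2t(2t-1)}\ge\frac t2 .$$
Conditioning on $S$ shows that the expected number of bad pairs in $S'\times S$ is at most $2Kt\cdot t/(|\Gamma|-t)\le t/4$. Each pair has weight $\omega_{ij}\le1$. For some choice of $S$ and $S'$, the pairs that are not bad therefore have total weight at least $t/4$. By (8), $8Z\ge(t/4)(\delta/22)$. ∎

### B.3. Proof of Theorem 4

We may assume that $q\ge18K$, since otherwise the bound is zero.

**The random matrix.** With the stated probability, any $2K$ columns of $W$ include $K$ whose determinant has absolute value at least $5^{-K}$. Indeed, suppose that this fails for some $2K$ columns, and choose $K$ of them with the largest absolute determinant, which is almost surely nonzero. By Cramer's rule, each of the other $K$ is a combination of these with coefficients in $[-1,1]$. For fixed indices, this event has probability at most $(5^{-K})^K$. There are at most $q^{2K}\le4^{K^2}$ choices of indices. We fix a matrix $W$ with this property, and suppose that $f\in\mathcal F_A$.

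**Linearization along the kernel.** Let $V=\ker W$, and take $m$ from Lemma 1. By Rademacher's theorem, its restriction to $V$ is differentiable at some $v_0\in V$ in the interior of $C$. Replace $m$ by a subsequential limit of $(m(v_0+tx)-m(v_0))/t$ as $t\downarrow0$. The new map is passive on $\mathbb R^q$ and linear on $V$. Since $f(v_0+tx)=tf(x)$, it satisfies (1) on $\mathbb R^q$. Let $J$ be given by Lemma 4.

*Claim.* For each $y\in\mathbb R^K$ with $\|y\|_\infty=1$, there is a set $S_y$ of at most $q/(2K)$ sources such that
$$W\Delta=y,\quad\Delta|_{S_y}=0\qquad\Longrightarrow\qquad\operatorname{osc}(J\Delta)\ge\frac1{4KA}.$$

Choose $x$ with $Wx=y$. Then $w=p(x)-Jx$ is a function on the sources. If $W\Delta=y$, then $v=x-\Delta\in V$ and
$$p(x)-p(v)=w+J\Delta .$$
By (1), $\operatorname{osc}(w+J\Delta)\ge1/A$. If $\operatorname{osc}w\le1/(2A)$, we can therefore take $S_y=\emptyset$.

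Otherwise, divide $[\min w,\max w]$ into $2K$ equal intervals. The interior $(\alpha,\beta)$ of one of them contains $w_i$ for at most $q/(2K)$ sources, and we let these sources form $S_y$. Suppose that $W\Delta=y$, that $\Delta$ vanishes on $S_y$, and that $\rho=\operatorname{osc}(J\Delta)<\beta-\alpha$. Consider the intervals of the no-gap property for $x$ and $v$, shifted by $-\min J\Delta$. Those with $w_i\le\alpha$ lie in $(-\infty,\alpha+\rho]$, and those with $w_i\ge\beta$ lie in $[\beta,\infty)$. Both kinds occur, and all other intervals are single points. Their union is disconnected, which is impossible. Hence $\rho\ge\beta-\alpha>1/(4KA)$, proving the claim.

**Constructing $K$ linear outputs.** The set
$$\{W\Delta:\ \Delta|_{S_y}=0,\ \operatorname{osc}(J\Delta)\le1\}$$
is convex and contains $0$. It is compact because $\operatorname{osc}(J\Delta)\ge\|\Delta\|_\infty$. By the claim, it does not contain $5KAy$. There is thus $\theta\in\mathbb R^K$ with
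$$\langle\theta,y\rangle\ge\frac1{5KA},\qquad\langle\theta,W\Delta\rangle\le\operatorname{osc}(J\Delta)\quad\text{whenever }\Delta|_{S_y}=0 .$$
By the Hahn–Banach theorem, there is $z\in\mathbb R^T$ with $\langle z,\cdot\rangle\le\operatorname{osc}$ and $\langle z,J\Delta\rangle=\langle\theta,W\Delta\rangle$ for these $\Delta$. In particular, $z$ has sum zero and $\|z\|_1\le2$.

Apply this successively to $y_1,\dots,y_K$, choosing $y_k$ orthogonal to the vectors $\theta_1,\dots,\theta_{k-1}$ already obtained. Let $\Theta$ have rows $\theta_k$. The matrix $(\langle\theta_j,y_k\rangle)$ is triangular, and $|\det(y_1,\dots,y_K)|\le K^{K/2}$ by Hadamard's inequality. Hence
$$|\det\Theta|\ge(5K^{3/2}A)^{-K}.$$

The $K$ vectors $z$ together form a map $T\to\mathbb R^K$ with $Z\le2K$. Let $\Gamma$ be the complement of $\bigcup_kS_{y_k}$, so that $|\Gamma|\ge q/2$. For $i\in\Gamma$, we have $\sum_a(Je_i)_az(a)=\Theta We_i$. Any $2K$ of these vectors include $K$ with absolute determinant at least $(25K^{3/2}A)^{-K}$.

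Replace $J$ by a sufficiently close response of a connected circulation. Lemma 5 then applies with $\delta=1/(26K^{3/2}A)$, and gives
$$2K\ge\frac{\lfloor q/(18K)\rfloor}{704\cdot26\,K^{3/2}A}.$$
Since $2\cdot704\cdot26<40000$, the theorem follows. ∎
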